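\documentclass[final]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assu}{Assumption}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathcal E}
\newcommand{\BS}{\mathbb S}
\newcommand{\Ex}{\mathbb E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Consensus-Based Optimization on the Sphere:\\ Stable States Far from All Global Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct counterexamples to the global convergence of the stochastic Kuramoto--Vicsek model for optimization on the sphere. Fornasier, Huang, Pareschi and S\"unnen proved its convergence for well-prepared data and parameters, and conjectured that this hypothesis can be dropped. We show that it cannot, even for generic data and symmetric objectives. For every dimension $d\geq4$ and every sufficiently weak noise we exhibit an even analytic objective such that, for all large values of the weight parameter $\alpha$, the mean-field equation has an exponentially stable stationary density concentrated around a global \emph{maximizer}. Its basin contains an open set of positive densities which is independent of $\alpha$. If $\alpha$ increases in time, then for a suitable objective the same trap captures the uniform initial distribution. With overwhelming probability, the numerical scheme with $N$ particles remains trapped for a time exponential in $N$. The proof views the consensus point as a feedback of high gain, and places the minimizers so that this feedback is stabilizing.
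\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Consensus-based optimization and global convergence}

Consensus-based optimization (CBO) \cite{PTTM,CCTT} minimizes a function $\EE$ by means of a swarm of particles. They drift towards their barycenter, weighted by $e^{-\alpha\EE}$, and they diffuse in proportion to their distance from it. The first convergence proofs required a highly concentrated initial distribution. In $\RR^d$ this requirement was later removed by Fornasier, Klock and Riedl \cite{FKR}. They consider objectives with a unique minimizer and a growth condition around it, and drift and noise parameters with $2\lambda>d\sigma^2$. If the minimizer lies in the support of the initial datum and $\alpha$ is large, then the mean-field dynamics reaches any prescribed accuracy. Global results have since been obtained for a rescaled model \cite{HKS}, for a modified model with several minimizers \cite{FS}, and for an intrinsic model with cutoffs on Riemannian manifolds \cite{HKP}. One may therefore expect that weak noise, full support and large $\alpha$ always suffice.

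\subsection{Consensus-based optimization on the sphere}

The model of Fornasier, Huang, Pareschi and S\"unnen \cite{FHPS1,FHPS} for minimizing $\EE$ over $\BS^{d-1}$ is
\begin{equation}\label{sde}
dV^i_t=\lambda P(V^i_t)u^N_t\,dt+\sigma|V^i_t-u^N_t|P(V^i_t)\,dB^i_t-\frac{(d-1)\sigma^2}{2}|V^i_t-u^N_t|^2V^i_t\,dt
\end{equation}
for $i=1,\dots,N$. Here $P(v)=I-vv^T$, the $B^i$ are independent Brownian motions in $\RR^d$, and $u^N_t=v_{\alpha,\EE}(\rho^N_t)$ is the consensus point of the empirical measure $\rho^N_t$, where
\[
v_{\alpha,\EE}(\rho)=\frac{\int v\,e^{-\alpha\EE(v)}d\rho(v)}{\int e^{-\alpha\EE(v)}d\rho(v)}.
\]
The numerical method is the projected Euler--Maruyama scheme
\begin{equation}\label{scheme}
\begin{aligned}
\tilde V^i&=V^i_t+\Delta t\,\lambda P(V^i_t)u^N_t+\sigma|V^i_t-u^N_t|P(V^i_t)(B^i_{t+\Delta t}-B^i_t)\\
&\quad-\Delta t\,\frac{(d-1)\sigma^2}{2}|V^i_t-u^N_t|^2V^i_t,\qquad V^i_{t+\Delta t}=\tilde V^i/|\tilde V^i|,
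\end{aligned}
\end{equation}
which we take to be constant between grid times. The mean-field equation reads
\begin{equation}\label{pde}
\partial_t\rho_t=L_{u_t}^*\rho_t,\qquad u_t=v_{\alpha,\EE}(\rho_t),\qquad L_u\phi=\lambda\la u,\nabla\phi\ra+\frac{\sigma^2}{2}|v-u|^2\Delta\phi,
\end{equation}
with the gradient and the Laplacian of the sphere. By a \emph{solution} we mean a weakly continuous curve of probability measures which satisfies \eqref{pde} against smooth test functions; see \cite{FHPS1} for well-posedness. We also allow $\alpha=\alpha(t)$, since \cite[Section 2.2]{FHPS} recommends increasing it during the run. The admissible objectives are the following.

\begin{assu}\label{assu}
The function $\EE\geq0$ is of class $C^2$, and there are $C_0,\beta>0$ such that $\dist(v,\arg\min\EE)\leq C_0(\EE(v)-\min\EE)^\beta$ on $\BS^{d-1}$.
\end{assu}

Under this assumption, \cite[Theorem 1.1]{FHPS} bounds the mean square distance between the particle average and a global minimizer by $C_1\Delta t+C_2/N+C_3\epsilon^2$. It requires \emph{well-prepared} data and parameters \cite[Definition 3.1]{FHPS}. In particular, both the initial variance and $d\sigma^2/\lambda$ have to be exponentially small in $\alpha$. The authors argue that well-preparation is harmless for even objectives, as they do again in \cite{FHPS2}. In \cite[Section 5]{FHPS} they conjecture that it can be removed, because of the success of the uniform initialization in their experiments.

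Some exceptions are obvious. Dirac masses are stationary, and so is the uniform distribution when $\EE$ is even. The real question is whether failure can persist under all small perturbations of the datum, and for all large $\alpha$.

\subsection{Main results and sketch of their proof}

Let $d\geq4$. We identify $\RR^4$ with the span of the first four coordinate vectors of $\RR^d$, and write $\mathbf e$ for the fourth one. Densities refer to the uniform probability measure $dv$.

\begin{theorem}\label{thm1}
There are absolute constants $c_0,K>0$ with the following property. Let $d\geq4$ and $0<d\sigma^2\leq c_0\lambda$. Then there exist an even real analytic function $\EE:\BS^{d-1}\to[0,1]$, constants $\alpha_0,c,C>0$, and a nonempty set $\mathcal U$ of positive probability densities, open among the probability densities in $H^{d+1}(\BS^{d-1})$, such that:
\begin{enumerate}
\item $\EE$ satisfies Assumption \ref{assu} with $\beta=1/4$, and $C_0$ and its first two derivatives are bounded by absolute constants. It has sixteen global minimizers. They are nondegenerate and at distance at least $1.3$ from $\mathbf e$, which is a global maximizer.
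\item For every $\alpha\geq\alpha_0$ there is a stationary solution $\rho_\infty\in\mathcal U$ of \eqref{pde}, and every solution with $\rho_0\in\mathcal U$ satisfies $\|\rho_t-\rho_\infty\|_{H^d}\leq Ce^{-ct}\|\rho_0-\rho_\infty\|_{H^d}$.
\item For every $\alpha\geq\alpha_0$, $\rho_0\in\mathcal U$ and $t\geq0$,
\begin{equation}\label{trap}
\int|v-\mathbf e|^2d\rho_t\leq K\frac{d\sigma^2}{\lambda}\leq\frac1{100},\qquad |v_{\alpha,\EE}(\rho_t)|\leq\frac15 .
\end{equation}
\end{enumerate}
\end{theorem}

With an increasing weight parameter, the trap can be reached from the uniform distribution.

\begin{theorem}\label{thm2}
Let $d,\lambda,\sigma$ be as in Theorem \ref{thm1}. There is $T_0=T_0(d,\lambda,\sigma)$ with the following property. Let $\alpha:[0,\infty)\to(0,\infty)$ be continuous, nondecreasing and not constant on $[T_0,\infty)$; it may tend to infinity at any speed. Then there are a time $T_1$ and an objective satisfying Assumption \ref{assu}, with a global maximum at $\mathbf e$ and all global minimizers at distance at least $1.3$ from $\mathbf e$, such that every solution of \eqref{pde} with uniform initial datum satisfies \eqref{trap} for all $t\geq T_1$.
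\end{theorem}

Both examples give a lower bound on the running time of the algorithm.

\begin{theorem}\label{thm3}
Consider either the setting of Theorem \ref{thm1}, with $\alpha\geq\alpha_0$, $\rho_0\in\mathcal U$ and $T_1=0$, or that of Theorem \ref{thm2}, with $\alpha(\cdot)$ eventually constant. Let the $V^i_0$ be independent with law $\rho_0$. There are $c,C,\Delta t_0>0$, independent of $N$, such that for \eqref{sde}, and for \eqref{scheme} with any $\Delta t\leq\Delta t_0$, with probability at least $1-Ce^{-cN}$,
\[
\frac1N\sum_{i=1}^N|V^i_t-\mathbf e|^2\leq\frac1{25}\quad\text{and}\quad|u^N_t|\leq\frac12\qquad\text{for all }T_1\leq t\leq e^{cN}.
\]
During this time the particle average is at distance more than $1$ from every global minimizer.
\end{theorem}

The complete proofs are in Section \ref{sec:main}. They run as follows.

\begin{proof}[Sketch of the proof]
If the consensus point is frozen at $u$ with $|u|<1$, the density relaxes to a multiple of $|v-u|^{-m}$, where $m=2+2\lambda/\sigma^2$. For weak noise this density is concentrated around $u/|u|$. For large $\alpha$, however, the consensus point sees only the values of the density near the global minimizers. By tuning the Hessians there, we obtain a stationary state whenever $u$ lies inside their convex hull.

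The difficulty is stability. The eigenvalues of the linearization in the closed right half-plane solve
\[
\det(I-mG(z))=0,
\]
where $G$ is the Laplace transform of a response kernel $\mathsf k$. Since $m$ is large, it suffices that, in the limit of vanishing noise, $G(z)$ is invertible for $\re z\geq0$ and the eigenvalues of $\mathsf k(0)$ have negative real parts. This limit is explicit. For minimizers in a thin band around the equator of $\BS^3$, the two conditions reduce to a sign condition and to the location of the roots of a quartic polynomial. We place these roots by a perturbation argument. Energy estimates then give nonlinear stability, uniformly in $\alpha$.

For Theorem \ref{thm2} we add a ring of local minimizers, which steers the uniform distribution into the trap before the global minimizers become visible. Theorem \ref{thm3} follows by restarting a concentration estimate on time intervals of fixed length.
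\end{proof}

\subsection{Discussion}

Theorem \ref{thm1} limits any improvement of \cite[Theorem 1.1]{FHPS}. The noise and the initial variance can be taken as small as we wish, while the constants describing $\EE$ stay bounded. Hence the well-preparation cannot be replaced by smallness conditions on $d\sigma^2/\lambda$ and on the variance which involve only $d$ and these constants. This remains so if one adds evenness of $\EE$, positivity of $\rho_0$, or genericity of $\rho_0$ in $H^{d+1}$. In particular, the analogue of \cite{FKR} is false for the class of objectives considered in \cite{FHPS}.

The familiar way for CBO to fail is a premature collapse of the swarm, which has motivated variants with nonvanishing noise \cite{FHKM}. Here the swarm never collapses, and adding particles prolongs the guaranteed time of failure. The mechanism relies on a design choice of \cite{FHPS}: the barycenter is taken in the ambient space, so it can rest inside the ball, where the noise does not vanish. We know of no earlier example of an attracting stationary density for \eqref{pde} at weak noise.

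The closest negative results concern other models. Consensus on spheres of dimension at least two is almost global over connected undirected graphs \cite{MTG}, while Sidorenko and Thunberg \cite{ST} found attracting rotations over directed graphs. Their asymmetry is built into the graph, whereas in \eqref{sde} all particles follow the same point. Mourrat and Pillaud-Vivien \cite{MP} disproved the convergence of the mean-field Langevin descent-ascent flow by means of oscillating solutions.

Two of our ideas come from linear control theory. These are the stabilization of minimum-phase systems by high gain, see \cite{Il}, and pole placement \cite{Wo}. We prove the versions that we need. The restarting argument behind Theorem \ref{thm3} is standard in the study of metastability \cite{FW}.

Let us also state what is not proved. The objective depends on $d$ and $\sigma^2/\lambda$, and in Theorem \ref{thm2} on the schedule. The regime in which $\sigma$ is sent to zero exponentially in $\alpha$ for a fixed objective is not covered. The constant $c_0$ comes from limiting arguments, and we do not claim that the trap appears at practical values of the parameters. Finally, our results concern the particle average and the consensus point, which are the outputs used in \cite{FHPS}. They do not concern the best sample seen so far.

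\subsection{Organization of the paper}

Section \ref{sec:constr} describes the stationary states and builds the example. Section \ref{sec:fail} proves its stability and the three theorems. The proofs of the auxiliary lemmas are postponed to Section \ref{sec:aux}, and Section \ref{sec:concl} lists open questions.

\section{Stationary States and Construction of the Example}\label{sec:constr}

We write $\|f\|_k=\|(1-\Delta)^{k/2}f\|_{L^2}$ and denote by $H^k_0$ the functions in $H^k(\BS^{d-1})$ with mean zero. Recall that $H^{d-1}\subset C^0$ and $H^d\subset C^1$. We write $W_1$ for the Wasserstein distance and $\CC_+=\{\re z\geq0\}$. A matrix is \emph{Hurwitz} if all its eigenvalues have negative real parts.

\subsection{Stationary states and their linearization}

Let $\mu_\alpha$ be the probability measure proportional to $e^{-\alpha\EE}dv$. For a positive continuous density $\rho$ we have
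\[
v_{\alpha,\EE}(\rho)=U(\mu_\alpha,\rho),\qquad U(\mu,\rho):=\frac{\int v\rho(v)\,d\mu(v)}{\int\rho(v)\,d\mu(v)}.
\]
The map $U$ makes sense for every probability measure $\mu$, including the atomic limits of $\mu_\alpha$. For $|u|<1$ define the probability density
\[
\rho^u(v)\propto|v-u|^{-m},\qquad m=2+\frac{2\lambda}{\sigma^2}.
\]
Since $\nabla|v-u|^{2-m}=(m-2)|v-u|^{-m}P(v)u$, we have
\[
\rho^uL_u\phi=\frac{\sigma^2}{2}\nabla\cdot\big(|v-u|^2\rho^u\nabla\phi\big).
\]
Thus $L_u$ is self-adjoint in $L^2(\rho^u)$ with a spectral gap, and $L_u^*(\rho^u\phi)=\rho^uL_u\phi$. In particular $L_u^*\rho^u=0$.

Fix $u_*$ with $|u_*|<1$, and write $\rho_*=\rho^{u_*}$ and $L=L_{u_*}$. Let $\nu$ be a probability measure on the sphere with mean $u_*$. Then the probability measure
\begin{equation}\label{mustar}
d\mu_*\propto|v-u_*|^m\,d\nu
\end{equation}
satisfies $U(\mu_*,\rho_*)=u_*$. Put $\psi(v)=(v-u_*)/|v-u_*|^2$. By differentiating $L_u^*|v-u|^{-m}=0$ with respect to $u$, we see that the derivative of $u\mapsto L_u^*\rho_*$ at $u_*$ in the direction $w$ is $-m\rho_*L(\psi^Tw)$. Hence the linearization of $\rho\mapsto L^*_{U(\mu_*,\rho)}\rho$ at $\rho_*$ is
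\begin{equation}\label{lin}
\mathcal Af=L^*f-m\rho_*L(\psi^T\mathcal Wf),\qquad\mathcal Wf=\int(v-u_*)\frac{f(v)}{\rho_*(v)}\,d\nu(v).
\end{equation}
Define the matrices
\begin{equation}\label{kernel}
\mathsf k(s)=-\int(v-u_*)\,(e^{sL}L\psi)(v)^T\,d\nu(v),\qquad G(z)=\int_0^\infty e^{-zs}\mathsf k(s)\,ds .
\end{equation}
The kernel decays exponentially, by the spectral gap and elliptic regularity, so $G$ is defined on $\CC_+$.

\begin{lemma}\label{lem:spec}
A number $z\in\CC_+$ is an eigenvalue of $\mathcal A$ on functions of mean zero if and only if $\det(I-mG(z))=0$. If there is no such $z$, then $\mathcal A$ generates an exponentially decaying analytic semigroup on $H^k_0$ for every $k\geq d-1$.
\end{lemma}

\begin{remark}\label{rem:static}
The matrix $mG(0)=m\int(v-u_*)(v-u_*)^T|v-u_*|^{-2}d\nu$ is the Jacobian of the self-consistency map $u\mapsto U(\mu_*,\rho^u)$. It is symmetric with trace $m$. So if $2\lambda>(d-2)\sigma^2$, every fixed point of this map has an expanding direction. If $\nu$ has only two atoms, then $\det(I-mG(0))=1-m<0$. The determinant tends to $1$ as $z\to+\infty$, and therefore $\mathcal A$ has a positive eigenvalue. At weak noise, stability thus needs more atoms, and it cannot be detected from the self-consistency map.
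\end{remark}

From now on $\nu$ is supported in $\RR^4$. Then the last $d-4$ rows of $G$ vanish, and only its upper left block enters the determinant. We keep the first four components of $\psi$ and regard $\mathsf k$ and $G$ as $4\times4$ matrices.

\subsection{Choice of the minimizers}

The geometry of the example is contained in the following algebraic statement.

\begin{lemma}\label{lem:alg}
There is a random vector $X=(\xi,\tau)\in\BS^2\times\RR$ taking exactly eight values, with $\Ex X=0$, $\tau>-1$ and $\tau\neq0$, such that the matrices
\[
\Sigma=\Ex[XX^T],\qquad\Theta=\Ex[\tau XX^T],\qquad J=\diag(1,1,1,2)
\]
have the following properties:
\begin{enumerate}
\item $\Sigma$ is positive definite;
\item $\Ex[(\tau-1)\xi\xi^T]$ is negative definite;
\item all roots $\kappa$ of $\det(\kappa\Sigma J-\Theta)$ satisfy $\re\kappa>1$.
\end{enumerate}
\end{lemma}

For a small $\eta>0$ we set
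\[
a=\tanh\eta,\qquad u_*=a\mathbf e,\qquad x=\eta+\arsinh(\eta\tau),\qquad Z=(\xi\sech x,\tanh x)\in\BS^3.
\]
Let $p_1,\dots,p_8$ be the values of $Z$, and define a probability measure on them by $\int\phi\,d\nu_0=\Ex[\phi(Z)\cosh x]/\Ex\cosh x$. We have
\begin{equation}\label{center}
(Z-u_*)\cosh x=D_1X,\qquad D_1=\diag(1,1,1,\eta/\cosh\eta).
\end{equation}
So $\nu_0$ has mean $u_*$, and the vectors $p_j-u_*$ span $\RR^4$. For small $\eta$ we also have
\begin{equation}\label{heights}
a\leq\tfrac1{10},\qquad0<\la p_j,\mathbf e\ra\leq\tfrac1{10},\qquad\la p_j,\mathbf e\ra\neq a .
\end{equation}
In particular the sixteen points $\pm p_j$ are distinct, and their distance from $\mathbf e$ is at least $\sqrt{1.8}>1.3$.

Multiplying $\lambda$ and $\sigma^2$ by the same factor only rescales time. \emph{From now on we assume $\lambda=1/a$.} Without noise, $L$ then generates the flow $\Phi_s$ of $\dot v=P(v)\mathbf e$, and \eqref{kernel} becomes
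\[
\mathsf k_0(s)=-\int(v-u_*)\,\partial_s\psi(\Phi_s(v))^T\,d\nu_0(v),\qquad G_0(z)=\int_0^\infty e^{-zs}\mathsf k_0(s)\,ds.
\]

\begin{proposition}\label{prop:band}
If $\eta$ is small enough, then $G_0(z)$ is invertible for all $z\in\CC_+$, and $\mathsf k_0(0)$ is Hurwitz.
\end{proposition}

\begin{proof}
\emph{Step 1: an explicit formula.} On points $v=(\xi\sech x,\tanh x)$ the flow acts by $x\mapsto x+s$. The addition formulas give $|v-u_*|^2\cosh x=(1-a^2)\cosh(x-2\eta)$, and then
\[
(1-a^2)\psi(v)=\big(\xi\sech(x-2\eta),\ \tanh(x-2\eta)+a\big).
\]
Put $y=x-2\eta=\eta(\tau-1)+O(\eta^3)$, and for $j=1,2$ let
\[
f_j=-(\sech^j)',\qquad A_j(z,y)=\int_0^\infty e^{-zs}f_j(s+y)\,ds.
\]
The last component of $-(1-a^2)\partial_s\psi(\Phi_s(Z))$ is
\[
-\sech^2(s+y)=-\sech^2s+\int_0^yf_2(s+y')\,dy'.
\]
The first term on the right does not contribute to $\mathsf k_0$, since $\Ex X=0$. By \eqref{center} we get $G_0(z)=c_\eta D_1H_\eta(z)D_2$, where $c_\eta>0$, $D_2=\diag(1,1,1,\eta)$ and
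\begin{equation}\label{Heta}
H_\eta(z)=\Ex\Big[X\Big(A_1(z,y)\,\xi^T,\ \frac1\eta\int_0^yA_2(z,y')\,dy'\Big)\Big].
\end{equation}
Suppose that $H_{\eta_n}(z_n)$ is singular for some $\eta_n\to0$ and $z_n\in\CC_+$. Along a subsequence, either $z_n$ converges or $|z_n|\to\infty$. We exclude both cases.

\emph{Step 2: bounded frequencies.} If $z_n\to z$, then
\[
H_{\eta_n}(z_n)\to\Sigma\diag\big(A_1(z,0),A_1(z,0),A_1(z,0),A_2(z,0)\big).
\]
So it suffices to show that $A_j(z,0)=1-z\int_0^\infty e^{-zs}\sech^js\,ds$ has no zero in $\CC_+$. We have $\sech^js=\int_\RR\cos(\omega s)h_j(\omega)\,d\omega$ with the positive probability densities $h_1(\omega)=\frac12\sech(\pi\omega/2)$ and $h_2=h_1*h_1$. For $\re z>0$ it follows that
\[
zA_j(z,0)=\frac12\int_\RR\Big(\frac1{z+i\omega}+\frac1{z-i\omega}\Big)\omega^2h_j(\omega)\,d\omega,
\]
which has positive real part. For real $\omega\neq0$ the imaginary part of $A_j(i\omega,0)$ is $-\pi\omega h_j(\omega)\neq0$. Finally $A_j(0,0)=1$.

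\emph{Step 3: large frequencies.} All derivatives of $f_j$ are bounded and integrable. Moreover $f_j(y)=jy+O(|y|^3)$ and $f_j'(y)=j+O(y^2)$. Three integrations by parts give, uniformly for $z\in\CC_+\setminus\{0\}$ and $|y|\leq1$,
\begin{align*}
z^2A_j(z,y)&=zf_j(y)+f_j'(y)+O(|z|^{-1})\\
&=j(1+zy)+O\big(y^2(1+|zy|)+|z|^{-1}\big).
\end{align*}
Let $|z_n|\to\infty$ and $\zeta_n=\eta_nz_n$. Using $|1+\zeta_n|\geq\max\{1,|\zeta_n|\}$ and then $\Ex X=0$, we obtain
\begin{align*}
\frac{z_n^2H_{\eta_n}(z_n)}{1+\zeta_n}
&=\frac{\Ex\big[X\big((1+\zeta_n(\tau-1))\xi^T,\ 2(\tau-1)+\zeta_n(\tau-1)^2\big)\big]}{1+\zeta_n}+o(1)\\
&=\frac{(1-\zeta_n)\Sigma J+\zeta_n\Theta}{1+\zeta_n}+o(1).
\end{align*}
We may assume that $\zeta_n\to\zeta\in\CC_+\cup\{\infty\}$. If $\zeta=0$, the limit is $\Sigma J$. Otherwise it is a nonzero multiple of $\kappa\Sigma J-\Theta$ with $\kappa=1-1/\zeta$, so that $\re\kappa\leq1$. In both cases the limit is invertible by Lemma \ref{lem:alg}, a contradiction.

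\emph{Step 4: the Hurwitz property.} The computation of Step 1 gives
\[
\mathsf k_0(0)=c_\eta D_1\Ex\big[X\big(f_1(y)\xi^T,\tanh^2y\big)\big]=c_\eta\eta\,D_1\big(\Theta-\Sigma J+o(1)\big)D_2 .
\]
As $\eta\to0$, three eigenvalues of $\mathsf k_0(0)/(c_\eta\eta)$ tend to those of the negative definite matrix $\Ex[(\tau-1)\xi\xi^T]$. The fourth tends to zero and is therefore real, and the product of the first three is negative. The real quartic $\det(\kappa\Sigma J-\Theta)$ has a positive leading coefficient and no root in $(-\infty,1]$. Hence $\det(\Theta-\Sigma J)>0$. Thus $\det\mathsf k_0(0)>0$ for small $\eta$, and the fourth eigenvalue is negative as well.
\end{proof}

We fix $\eta$ so that Proposition \ref{prop:band} and \eqref{heights} hold. The number $a$ and the points $p_j$ are now absolute constants.

\subsection{Choice of the weights and of the objective}\label{sec:obj}

To obtain an even objective we add the antipodal points. By \eqref{heights} the numbers $b_j=|p_j-u_*|/|p_j+u_*|$ are smaller than $1$. We look for $\nu$ in the form
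\begin{equation}\label{nu}
\nu=\sum_{j=1}^8n_j\big(\delta_{p_j}+b_j^m\delta_{-p_j}\big).
\end{equation}
It has mean $u_*$ if $(n_j)$ lies in the kernel of the $4\times8$ matrix with columns $(p_j-u_*)-b_j^m(p_j+u_*)$. As $m\to\infty$, this matrix converges to a matrix of rank four whose kernel contains the weights of $\nu_0$. We project these weights orthogonally onto the kernel and normalize the total mass. For large $m$ this gives a probability measure \eqref{nu} with $n_j>0$ and mean $u_*$, and $\nu\to\nu_0$ as $m\to\infty$. The corresponding measure $\mu_*$ in \eqref{mustar} is even. These are our choices of $\nu$ and $\mu_*$.

Let $\chi_j(v)=1-\la p_j,v\ra^2$. For parameters $\gamma_j\in(0,1]$ define
\begin{equation}\label{objective}
F=\prod_{j=1}^8\chi_j^2+\sum_{j=1}^8\gamma_j\chi_j\prod_{i\neq j}\chi_i^2,\qquad\EE(v)=\frac{F(v)}{F(v)+1-v_4^2}.
\end{equation}

\begin{lemma}\label{lem:obj}
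The function \eqref{objective} is even and analytic, takes values in $[0,1]$, and satisfies part 1 of Theorem \ref{thm1}. The $\gamma_j$ can be chosen so that $W_1(\mu_\alpha,\mu_*)\to0$ as $\alpha\to\infty$. Moreover,
\begin{equation}\label{moment}
\int|v-\mathbf e|^2\rho_*\,dv\leq\frac2a\,\frac{d\sigma^2}{\lambda}.
\end{equation}
\end{lemma}

\section{Failure of global optimization}\label{sec:fail}

\subsection{Auxiliary lemmas}

We use the following standard facts on linear uniformly parabolic equations; see \cite{Fr,Lu}.
\begin{itemize}
\item[(P)] If $t\mapsto u_t$ is continuous and $|u_t|\leq1/2$, then $\partial_t\rho=L_{u_t}^*\rho$ has a unique solution for every initial probability measure. For $t>0$ it is of class $C^1$ with values in every $H^k$, and $\|\rho_t\|_k$ is bounded in terms of $k,t,d,\lambda,\sigma$ only. If $\rho_0\in H^k$, it is continuous in $H^k$ up to $t=0$.
\end{itemize}
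The consensus point of a solution of \eqref{pde} is continuous in time. So (P) applies to every solution as long as $|u_t|\leq1/2$, and it justifies the energy estimates below.

The first lemma controls the weak noise limit, uniformly in the frequency and in the dimension.

\begin{lemma}\label{lem:noise}
Let $G$ be given by \eqref{kernel} and \eqref{nu}. As $d\sigma^2\to0$, uniformly in $d\geq4$,
\[
\sup_{z\in\CC_+}\big|(1+z)\big(G(z)-G_0(z)\big)\big|\to0 .
\]
Moreover, $(1+z)G_0(z)\to\mathsf k_0(0)$ as $|z|\to\infty$ in $\CC_+$.
\end{lemma}

The second lemma compares the particles with the mean-field equation.

\begin{lemma}\label{lem:track}
Let $\EE\in C^2$, let $\alpha(\cdot)$ be continuous, let $\mathcal K$ be a weakly closed set of probability measures, and let $S,\delta>0$. There are $\delta',c,C,\Delta t_0>0$ such that the following holds for \eqref{sde}, and for \eqref{scheme} with $\Delta t\leq\Delta t_0$. For every $N$ and every initial configuration with $W_1(\rho^N_0,\mathcal K)\leq\delta'$, with probability at least $1-Ce^{-cN}$ there is a solution of \eqref{pde} on $[0,S]$ with $\rho_0\in\mathcal K$ and $\sup_{t\leq S}W_1(\rho^N_t,\rho_t)\leq\delta$.
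\end{lemma}

\subsection{Proof of the large time stability}

\begin{proposition}\label{prop:lin}
There is an absolute constant $c_0>0$ such that, for $d\geq4$ and $0<d\sigma^2\leq c_0\lambda$, the function $\det(I-mG(z))$ has no zero in $\CC_+$.
\end{proposition}

\begin{proof}
Otherwise there are parameters with $d_n\sigma_n^2\to0$, hence $m_n\to\infty$, and points $z_n\in\CC_+$ such that $(1+z_n)/m_n$ is an eigenvalue of $(1+z_n)G_n(z_n)$. This eigenvalue has positive real part. If a subsequence of $z_n$ converges to some $z$, the eigenvalue tends to zero, and Lemma \ref{lem:noise} gives $\det G_0(z)=0$. If $|z_n|\to\infty$, the matrices converge to $\mathsf k_0(0)$, which then has an eigenvalue in $\CC_+$. Both conclusions contradict Proposition \ref{prop:band}.
\end{proof}

We set $K=3/a$ and decrease $c_0$ so that $Kc_0\leq1/100$. For the rest of this section $d,\lambda,\sigma$ are fixed as in Proposition \ref{prop:lin}, and constants may depend on them. In the next statement they depend on nothing else.

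\begin{proposition}\label{prop:nonlin}
There are $r_0,\delta_0,c,C_*>0$, with $C_*\delta_0\leq r_0/2$, such that the following holds. Let $\EE$ and $\alpha(\cdot)$ be continuous, with $W_1(\mu_{\alpha(t)},\mu_*)\leq\delta_0$ for all $t$. Then every solution of \eqref{pde} with $\|\rho_0-\rho_*\|_{d+1}\leq r_0$ is positive and satisfies \eqref{trap} and
\begin{equation}\label{iss}
\|\rho_t-\rho_*\|_{d+1}\leq C_*\big(e^{-ct}r_0+\delta_0\big)\qquad\text{for all }t\geq0.
\end{equation}
If $\alpha$ is constant, there is a stationary solution $\rho_\infty$ with $\|\rho_\infty-\rho_*\|_{d+1}\leq r_0/2$, and all these solutions satisfy
\begin{equation}\label{contr}
\|\rho_t-\rho_\infty\|_d\leq C_*e^{-ct}\|\rho_0-\rho_\infty\|_d .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: a Lyapunov functional.} Let $k\in\{d,d+1\}$. By G\aa rding's inequality and interpolation, there are $c_1,\Lambda>0$ with
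\[
2\la f,\mathcal Af\ra_k\leq-2c_1\|f\|_{k+1}^2+\Lambda\|f\|_{k-1}^2 .
\]
By Lemma \ref{lem:spec} and Proposition \ref{prop:lin}, the quadratic form
\[
Q_k(f)=\|f\|_k^2+\Lambda\int_0^\infty\|e^{s\mathcal A}f\|_{k-1}^2\,ds
\]
is equivalent to $\|f\|_k^2$ on $H^k_0$. Suppose that $\partial_tf=\mathcal Af+R$, where $f$ and $R$ have mean zero. The time derivative of the integral is at most $-\|f\|_{k-1}^2+C\|f\|_{k-1}\|R\|_{k-1}$. Since $\la f,R\ra_k\leq\|f\|_{k+1}\|R\|_{k-1}$, we get
\begin{equation}\label{lyap}
\frac d{dt}Q_k(f)\leq-c_1\|f\|_{k+1}^2+C\|R\|_{k-1}^2 .
\end{equation}

\emph{Step 2: the remainder.} Let $r>0$ be small and $W_1(\mu,\mu_*)\leq\delta_0\leq r$. Consider densities with $\|\rho-\rho_*\|_{d+1}\leq r$ and $\|\tilde\rho-\rho_*\|_{k+1}\leq r$. They are within $Cr$ of $\rho_*$ in $C^1$, and hence bounded below. Put $f=\rho-\tilde\rho$, $u=U(\mu,\rho)$ and $\tilde u=U(\mu,\tilde\rho)$. The duality between $W_1$ and Lipschitz functions gives $|u-u_*|+|\tilde u-u_*|\leq Cr$ and
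\[
u-\tilde u=\frac{\int(v-\tilde u)f\,d\mu}{\int\rho\,d\mu}=\mathcal Wf+O\big(r\|f\|_{C^1}\big).
\]
We write $L_u^*\rho-L_{\tilde u}^*\tilde\rho=\mathcal Af+R$, where
\[
R=(L_u^*-L^*)f+(L_u^*-L_{\tilde u}^*)(\tilde\rho-\rho_*)+\Big[(L_u^*-L_{\tilde u}^*)\rho_*+m\rho_*L(\psi^T\mathcal Wf)\Big].
\]
The coefficients of $L_u^*$ are smooth in $v$ and polynomial in $u$. Using the derivative computed before \eqref{lin} for the bracket, we find
\begin{equation}\label{rem}
\|R\|_{k-1}\leq Cr\|f\|_{k+1}.
\end{equation}
Likewise $\|L^*_{U(\mu,\rho_*)}\rho_*\|_d\leq C\delta_0$. We fix $r$ so small that \eqref{rem} can be absorbed in \eqref{lyap}. By \eqref{moment} and $a\leq1/10$, we may also assume that every such $\rho$ satisfies \eqref{trap}.

\emph{Step 3: conclusion.} First take $k=d+1$ and $\tilde\rho=\rho_*$. As long as $\|\rho_t-\rho_*\|_{d+1}\leq r$, we have
\[
\frac d{dt}Q_{d+1}(\rho_t-\rho_*)\leq-2c\,Q_{d+1}(\rho_t-\rho_*)+C\delta_0^2 .
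\]
This gives \eqref{iss}, with a constant $C_*\geq1$ which is independent of $r_0$ and $\delta_0$. Next take $k=d$ and constant $\alpha$. Any two solutions which stay in the ball of radius $r$ around $\rho_*$ in $H^{d+1}$ satisfy
\[
\|\rho_t-\tilde\rho_t\|_d\leq C_*e^{-ct}\|\rho_0-\tilde\rho_0\|_d,
\]
after adjusting $c$ and $C_*$. Now choose $r_0,\delta_0$ with $C_*(r_0+\delta_0)<r$ and $C_*\delta_0\leq r_0/2$. By continuity the solutions in the statement never leave the ball.

Taking $\tilde\rho_t=\rho_{t+s}$ with $0\leq s\leq1$ shows that $\rho_t$ converges in $H^d$. Its limit $\rho_\infty$ is stationary, and $\|\rho_\infty-\rho_*\|_{d+1}\leq C_*\delta_0$ by \eqref{iss} and lower semicontinuity. Taking $\tilde\rho=\rho_\infty$ gives \eqref{contr}.
\end{proof}

\subsection{Proof of the main results}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm1}]
Take $\EE$ from Lemma \ref{lem:obj}, and choose $\alpha_0$ so that $W_1(\mu_\alpha,\mu_*)\leq\delta_0/2$ for all $\alpha\geq\alpha_0$. Let $\mathcal U$ be the set of probability densities with $\|\rho-\rho_*\|_{d+1}<r_0$. Parts 2 and 3 follow from Proposition \ref{prop:nonlin}.
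\end{proof}

\begin{remark}
The example is also stable under perturbations of $\EE$ of size $c/\alpha$ in the uniform norm, since these preserve $W_1(\mu_\alpha,\mu_*)\leq\delta_0$. For instance, $\EE+s(1-\la p_1,v\ra)$ has the unique global minimizer $p_1$ for every $s>0$, and it traps all data in $\mathcal U$ for $\alpha_0\leq\alpha\leq c/s$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\mu_R$ be the uniform probability measure on the ring $\{v_4=a\}$, and let $\mathcal I$ be the segment of measures joining $\mu_R$ to $\mu_*$.

\emph{Step 1: two reference solutions.} The density $e^{tL^*}1=\rho_*e^{tL}(1/\rho_*)$ depends only on $v_4$. It is bounded below uniformly in time, and it is bounded and converges to $\rho_*$ in every $H^k$. By symmetry and by the choice of $\mu_*$,
\[
U(\mu_R,e^{tL^*}1)=u_*\quad\text{for all }t,\qquad U(\mu,\rho_*)=u_*\quad\text{for all }\mu\in\mathcal I.
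\]
Let $(\bar\rho_t,\bar\mu_t)$ be either $(e^{tL^*}1,\mu_R)$, or $\rho_*$ together with any $\bar\mu_t\in\mathcal I$. Suppose that $W_1(\mu_{\alpha(t)},\bar\mu_t)\leq\delta$ on an interval starting at $s$. The difference $f=\rho-\bar\rho$ solves
\[
\partial_tf=L_{u_t}^*f+(L_{u_t}^*-L^*)\bar\rho_t .
\]
While $\|f_t\|_{d+1}$ and $\delta$ are small, we have $|u_t-u_*|\leq C(\|f_t\|_{d+1}+\delta)$. The inequalities of G\aa rding and Gronwall then give $C_1>0$ and $r_1\in(0,r_0]$, depending only on $d,\lambda,\sigma$, such that
\begin{equation}\label{finite}
\|f_t\|_{d+1}\leq e^{C_1(t-s)}\big(\|f_s\|_{d+1}+\delta\big)
\end{equation}
as long as the right-hand side is smaller than $r_1$.

Choose $T_0$ so that $e^{C_1}\|e^{TL^*}1-\rho_*\|_{d+1}\leq r_1/2$ for all $T\geq T_0$. By hypothesis there is $T\geq T_0$ with $\alpha(T)<\alpha(T+1)$. Choose $\delta\leq\delta_0$ with $e^{C_1}(e^{C_1T}+1)\delta<r_1/2$. Suppose that the objective satisfies
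\begin{equation}\label{switch}
\begin{aligned}
W_1(\mu_{\alpha(t)},\mu_R)&\leq\delta&&\text{for }0\leq t\leq T,\\
W_1(\mu_{\alpha(t)},\mathcal I)&\leq\delta&&\text{for }T\leq t\leq T+1,\\
W_1(\mu_{\alpha(t)},\mu_*)&\leq\delta&&\text{for }t\geq T+1 .
\end{aligned}
\end{equation}
We apply \eqref{finite} with the first reference solution on $[0,T]$, and with the second on $[T,T+1]$. This yields $\|\rho_{T+1}-\rho_*\|_{d+1}<r_0$. Proposition \ref{prop:nonlin} then gives \eqref{trap} for $t\geq T_1:=T+1$.

\emph{Step 2: the objective.} Let $\Omega_1$ be a thin closed band around the ring. By \eqref{heights} we can choose it so that it misses $\mathbf e$ and the points $\pm p_j$, and so that its normalized volume measure is within $\delta/3$ of $\mu_R$. Put $\bar\alpha=(\alpha(T)+\alpha(T+1))/2$. For $h>0$ let $\Omega_0$ be the union of closed caps centered at the sixteen points $\pm p_j$, with volumes proportional to the weights of $\mu_*$ and total volume $|\Omega_0|=e^{-\bar\alpha h}|\Omega_1|$.

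We take $h$ so large that the caps are disjoint from each other and from $\Omega_1$, lie at distance at least $1.3$ from $\mathbf e$, and have normalized volume measure within $\delta/3$ of $\mu_*$. We also require $e^{-h(\bar\alpha-\alpha(T))}\leq\delta/6$. With $\varphi(s)=(1-s^3)_+^3$ and the geodesic distance, define
\[
\EE(v)=H-H\varphi\Big(\frac{\dist(v,\Omega_0)}{\varsigma}\Big)-(H-h)\varphi\Big(\frac{\dist(v,\Omega_1)}{\varsigma}\Big),
\]
where $H>h$ is large and $\varsigma>0$ is small. This is a $C^2$ function with values in $[0,H]$. It equals $0$ on $\Omega_0$, $h$ on $\Omega_1$ and $H$ at $\mathbf e$. It satisfies $\EE\geq c\dist(\cdot,\Omega_0)^3$, so Assumption \ref{assu} holds.

For $\alpha\geq\alpha(0)$, the measure $e^{-\alpha\EE}dv$ gives mass $|\Omega_0|$ to $\Omega_0$ and mass $e^{h(\bar\alpha-\alpha)}|\Omega_0|$ to $\Omega_1$. The rest of the sphere has mass at most $e^{-\alpha(0)H}+O(\varsigma)$, which we make smaller than $\delta|\Omega_0|/6$. Since the sphere has diameter $2$, this proves \eqref{switch}.
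\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Consider first \eqref{pde} with the final, constant value of $\alpha$. Let $\rho_\infty$ be its stationary solution from Proposition \ref{prop:nonlin}. We claim that there are $r_2>0$ and $S\geq1$ such that every solution with $W_1(\rho_0,\rho_\infty)\leq r_2$ satisfies
\begin{equation}\label{weak}
\begin{gathered}
\int|v-\mathbf e|^2d\rho_t\leq\frac1{50}\quad\text{and}\quad|u_t|\leq\frac14\qquad\text{for }t\geq0,\\
W_1(\rho_t,\rho_\infty)\leq r_2/2\qquad\text{for }t\geq S.
\end{gathered}
\end{equation}
The integral of a fixed $C^2$ function is Lipschitz in time, uniformly over all solutions, and $\rho_\infty$ satisfies \eqref{trap}. So for small $r_2$ the first line of \eqref{weak} holds on a fixed interval $[0,t_0]$. By (P), $\rho_{t_0}$ is then bounded in $H^{d+2}$.

Now let the initial data tend to $\rho_\infty$ in $W_1$. By the Arzel\`a--Ascoli theorem, the solutions converge along subsequences to a solution starting from $\rho_\infty$, which is constant by \eqref{contr}. Thus $\rho_{t_0}\to\rho_\infty$ weakly, and by compactness also in $H^{d+1}$. For small $r_2$ we therefore have $\|\rho_{t_0}-\rho_*\|_{d+1}\leq r_0$. Proposition \ref{prop:nonlin} now proves the claim.

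We enlarge $S$ so that $\alpha(\cdot)$ is constant on $[S,\infty)$, and so that the second line of \eqref{weak} also holds for the solutions with the datum $\rho_0$ and the schedule of the theorem. This is possible by \eqref{iss} and \eqref{contr}. Choose $\delta\leq r_2/2$ so small that a change of $\delta$ in $W_1$ changes $\int|v-\mathbf e|^2d\rho$ by at most $1/50$, and the consensus point by at most $1/4$.

We divide time into blocks of a fixed length in $[S,S+1]$, which for \eqref{scheme} is a multiple of $\Delta t$. On the first block we apply Lemma \ref{lem:track} with horizon $S+1$ and $\mathcal K=\{\rho_0\}$. Its hypothesis fails with probability at most $Ce^{-cN}$, by Hoeffding's inequality for a finite net of Lipschitz functions. On each later block we use the Markov property and apply the lemma with constant $\alpha$ and $\mathcal K=\{W_1(\cdot,\rho_\infty)\leq r_2\}$. By \eqref{trap} and \eqref{weak}, a successful block gives the asserted bounds for $t\geq T_1$ and ends in this last set. Given that the previous blocks succeeded, each block fails with probability at most $Ce^{-cN}$. A union bound over $\lceil e^{cN/2}\rceil$ blocks proves the estimate, with new constants. The particle average is then within $1/5$ of $\mathbf e$, which gives the last assertion.
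\end{proof}

\section{Auxiliary Results and Proofs}\label{sec:aux}

\subsection{Proofs of the lemmas of Section \ref{sec:constr}}

\begin{proof}[Proof of Lemma \ref{lem:spec}]
For $k\geq d-1$, the operator $\mathcal A$ is a bounded perturbation of finite rank of the elliptic operator $L^*$ on $H^k_0$. Hence it has compact resolvent and smooth eigenfunctions, and it generates an analytic semigroup. Such a semigroup decays exponentially if there is no eigenvalue in $\CC_+$ \cite[Chapter 2]{Lu}.

Let $z\in\CC_+$, $f=\rho_*\phi\in H^k_0$ and $w=\mathcal Wf$. The equation $\mathcal Af=zf$ reads $(z-L)\phi=-mL(\psi^Tw)$. By the spectral gap it is equivalent to
\[
\phi=-m\int_0^\infty e^{-zs}e^{sL}L(\psi^Tw)\,ds .
\]
Thus $w\neq0$ if $f\neq0$, and applying $\mathcal W$ gives $w=mG(z)w$. Conversely, a nonzero solution of $w=mG(z)w$ defines an eigenfunction by the same formula.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:alg}]
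Put $\ell(\xi)=100\,\xi_3$ and $\xi^\circ=(0,0,1)$. Suppose that $\xi\in\BS^2$ is centered and that its values span $\RR^3$. Choose linear functions $\phi_1,\phi_2,\phi_3$ of $\xi$ with
\[
\Ex[\phi_k\phi_l]=\delta_{kl},\qquad\Ex[\ell\phi_k\phi_l]=q_k\delta_{kl},
\]
and put $\ell_k=\Ex[\ell\phi_k]$.

\emph{Step 1: the law of $\xi$.} We construct a centered law such that:
\begin{itemize}
\item[(a)] the $q_k$ are distinct and smaller than $1$, and $100\,q_1q_2q_3>2$;
\item[(b)] $\ell_k\neq0$ for $k=1,2,3$;
\item[(c)] the support consists of seven points, including $\xi^\circ$, on which $\ell>-1$ and $\ell\neq0$, and on which the seven functions $1,\xi_1,\xi_2,\xi_3,\xi_1\xi_3,\xi_2\xi_3,\xi_3^2$ are linearly independent.
\end{itemize}
Start with a tetrahedron. Give mass $1/6$ to each of the two points of $\BS^2$ with $\xi_2=0$ and $\ell=-1/2$, and mass $1/3$ to each of the two points with $\xi_1=0$ and $\ell=1/4$. This law is centered, and both $\Ex[\xi\xi^T]$ and $\Ex[\ell\xi\xi^T]$ are diagonal. Since $\Ex\ell^2=1/8$ and $\Ex\ell^3=-1/32$, we get
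\[
(q_1,q_2,q_3)=\big(-\tfrac12,\tfrac14,-\tfrac14\big),\qquad100\,q_1q_2q_3=\tfrac{25}8 .
\]
So (a) holds.

On the span of the seven functions in (c), the evaluations at the four vertices are independent. The evaluation at $\xi^\circ$ is independent of them, as the function $(\ell+\frac12)(\ell-\frac14)$ shows. No nonzero function in this span vanishes on the whole open upper hemisphere. We can therefore add two points of that hemisphere and obtain seven points as in (c). For now the three new points carry no mass.

Next, move the vertices slightly so that $\ell$ takes four different values on them, and use the barycentric coordinates of the origin as masses. This preserves (a) and the conditions on the seven points. The linear functions are exactly the centered functions on the four vertices, so $\ell\phi_k-\ell_k=q_k\phi_k$ there. If $\ell_k=0$, then $(\ell-q_k)\phi_k=0$. The function $\phi_k$ would then be supported on one vertex and centered, hence zero. This proves (b).

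Finally, give a small positive mass to the three new points, and adjust the masses of the vertices to keep the law centered. Since the $q_k$ are simple eigenvalues, (a) and (b) persist.

\emph{Step 2: the variable $\tau$.} Let $\theta=\mathbb P(\xi=\xi^\circ)$. Let $g_1$ be an independent symmetric random sign on the event $\{\xi=\xi^\circ\}$, and $g_1=0$ otherwise. Let $w\in\RR^3$ be arbitrary for the moment. By (c) there is a function $g_2(\xi)$ with
\[
\Ex g_2=0,\qquad\Ex[g_2\xi]=0,\qquad\Ex[g_2\ell\phi_k]=\theta\big(w_k-\phi_k(\xi^\circ)\big).
\]
For a small $b>0$ put $g=bg_1+b^2g_2$ and $\tau=\ell+g$. Then $X=(\xi,\tau)$ is centered and takes eight values, with $\tau>-1$ and $\tau\neq0$. The variable $g$ is nonzero and orthogonal to $\xi$, which gives property 1. Property 2 follows from $q_k<1$ for small $b$.

\emph{Step 3: the roots.} On the span of the components of $X$, let $\mathcal J$ be the linear map which fixes each $\xi_i$ and doubles $\tau$. Then $\mathcal J\phi_k=\phi_k$ and $\mathcal Jg=2g+\ell$. The matrix $\kappa\Sigma J-\Theta$ represents the bilinear form
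\[
B(f',f)=\Ex\big[f'(\kappa\mathcal Jf-\tau f)\big].
\]
In the basis $\phi_1,\phi_2,\phi_3,g$ its entries are
\begin{align*}
B(\phi_k,\phi_l)&=(\kappa-q_k)\delta_{kl}+O(b),&B(\phi_k,g)&=\kappa\ell_k+O(b),\\
B(g,\phi_k)&=-b^2\theta w_k+O(b^3),&B(g,g)&=b^2\theta(2\kappa-100)+O(b^3).
\end{align*}
In the second line we used $\Ex[g\xi]=0$, $\Ex[g_1\,|\,\xi]=0$ and $g_1^2=\mathbf 1_{\{\xi=\xi^\circ\}}$. As $b\to0$, the determinant divided by $b^2\theta$ converges coefficientwise to the quartic
\[
\Pi_w(\kappa)=(2\kappa-100)\prod_{k}(\kappa-q_k)+\kappa\sum_kw_k\ell_k\prod_{l\neq k}(\kappa-q_l).
\]
By (a), (b) and Lagrange interpolation, the last sum runs through all real polynomials of degree at most two as $w$ varies. So $\Pi_w$ can be any real quartic with leading coefficient $2$ and constant term $100\,q_1q_2q_3$. We choose $w$ so that
\[
\Pi_w(\kappa)=2(\kappa-\kappa_0)^4,\qquad\kappa_0=(50\,q_1q_2q_3)^{1/4}>1 .
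\]
Property 3 follows for small $b$ by the continuity of the roots.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:obj}]
Formula \eqref{objective} involves only the first four coordinates. On the closed unit ball of $\RR^4$ the denominator is at least $\prod_j\chi_j^2+1-v_4^2$, which has a positive minimum. So $\EE$ is even and analytic, and its first two derivatives are bounded by absolute constants. On the sphere we have $0\leq\EE\leq1$ and $\EE(\mathbf e)=1$, and $\EE$ vanishes exactly at the points $\pm p_j$. Since $\chi_j(v)=\frac14|v-p_j|^2|v+p_j|^2$ and these sixteen points are distinct,
\[
\EE(v)\geq c\prod_j\chi_j(v)^2\geq c'\dist\big(v,\{\pm p_1,\dots,\pm p_8\}\big)^4
\]
with absolute constants $c,c'>0$.

Near $\pm p_j$ we have $\EE(v)=\gamma_js_j|v\mp p_j|^2+O(|v\mp p_j|^3)$, where
\[
s_j=\frac{\prod_{i\neq j}\chi_i(p_j)^2}{1-\la p_j,\mathbf e\ra^2}>0 .
\]
By Laplace's method \cite{Hw}, $\mu_\alpha$ converges weakly, hence in $W_1$, to the measure with weights proportional to $(\gamma_js_j)^{-(d-1)/2}$ at $\pm p_j$. This is $\mu_*$ if $\gamma_j$ is proportional to $s_j^{-1}\mu_*(\{p_j\})^{-2/(d-1)}$. We choose the common factor so that $\max_j\gamma_j=1$.

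Under $\rho_*$, the coordinate $s=v_4$ has a density $q(s)$ proportional to $(1-s^2)^{(d-3)/2}D(s)^{-m/2}$, where $D(s)=1+a^2-2as\leq4$. Therefore
\[
0=\int_{-1}^1\big((1-s)q\big)'ds=\int_{-1}^1\Big(-\frac{d-1}2+\frac{d-3}2\,\frac{1-s}{1+s}+\frac{ma(1-s)}{D(s)}\Big)q\,ds .
\]
The middle term is nonnegative, so $\int(1-s)q\,ds\leq2(d-1)/(ma)$. Since $|v-\mathbf e|^2=2(1-s)$ and $m\geq2\lambda/\sigma^2$, this gives \eqref{moment}.
\end{proof}

\subsection{The weak noise limit}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Put $\varepsilon=d\sigma^2\leq1$. All constants in this proof are absolute. The diffusion generated by $L$ is
\[
dV_s=P(V_s)\mathbf e\,ds+\sigma|V_s-u_*|P(V_s)\,dB_s-\frac{(d-1)\sigma^2}2|V_s-u_*|^2V_s\,ds .
\]

\emph{Step 1: convergence at fixed time.} If $\phi$ depends only on $v_1,\dots,v_4$, its spherical Laplacian is
\[
\Delta\phi=\sum_{i,j\leq4}(\delta_{ij}-v_iv_j)\partial_{ij}\phi-(d-1)\sum_{i\leq4}v_i\partial_i\phi .
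\]
The four components of $\psi$ are such functions. After writing $|v-u_*|^2=1+a^2-2av_4$, they are smooth on the closed unit ball of $\RR^4$. Hence $L\psi$ and $L^2\psi$ have Lipschitz constants at most $C$, and they differ uniformly by $O(\varepsilon)$ from the same expressions with $\sigma=0$. By It\^o's formula and Gronwall's inequality, $\Ex|V_s-\Phi_s(V_0)|^2\leq Ce^{Cs}\varepsilon$. Also $m\to\infty$, and thus $\nu\to\nu_0$, as $\varepsilon\to0$. Since $\mathsf k'$ is given by \eqref{kernel} with $L^2\psi$ in place of $L\psi$, we conclude that
\begin{equation}\label{ptw}
\mathsf k(s)\to\mathsf k_0(s),\qquad\mathsf k'(s)\to\mathsf k_0'(s)\qquad\text{for every }s\geq0,
\end{equation}
uniformly in $d$.

\emph{Step 2: uniform decay.} Let $V$ and $V'$ start at two of the points $\pm p_j$ and be driven by the same Brownian motion. Put $I_s=\int_0^s\la V_r,\mathbf e\ra dr$, and define $I'_s$ in the same way. For unit vectors $v,v'$ we have
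\[
2\la v-v',P(v)\mathbf e-P(v')\mathbf e\ra=-(v_4+v_4')|v-v'|^2 .
\]
The other drift terms in It\^o's formula for $|V-V'|^2$ are at most $C\varepsilon|V-V'|^2$. Hence
\[
Y_s=|V_s-V_s'|^2\exp(I_s+I_s'-C\varepsilon s)
\]
is a nonnegative supermartingale, and $\Ex Y_s\leq4$.

Consider next $h(v)=(1+v_4)^{-1/2}$. A direct computation gives
\[
\la\mathbf e,\nabla h\ra=-\frac{1-v_4}2\,h,\qquad\Delta h=\frac12\Big(d-\frac52-\frac{d-4}{1+v_4}\Big)h\leq\frac d2\,h,
\]
where we used $d\geq4$. So $Lh\leq(v_4/2-1/2+\varepsilon)h$, and $h(V_s)e^{-I_s/2+(1/2-\varepsilon)s}$ is a nonnegative local supermartingale until $V$ reaches $-\mathbf e$. Stopping at the level sets of $h$ shows that this point is never reached. By Fatou's lemma, $h\geq2^{-1/2}$ and \eqref{heights},
\[
\Ex e^{-I_s/2}\leq Ce^{-(1/2-\varepsilon)s}.
\]
The same holds for $I'$. H\"older's inequality with exponents $5,5/2,5/2$ now yields
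\[
\Ex|V_s-V_s'|^{2/5}\leq e^{C\varepsilon s}(\Ex Y_s)^{1/5}\big(\Ex e^{-I_s/2}\big)^{2/5}\big(\Ex e^{-I'_s/2}\big)^{2/5}\leq Ce^{-s/5}
\]
for small $\varepsilon$. As $|V_s-V_s'|\leq2$, we also have $\Ex|V_s-V'_s|\leq Ce^{-s/5}$.

Because $\int(v-u_*)\,d\nu=0$, we may subtract from $e^{sL}L\psi$ its value at $p_1$ in \eqref{kernel}, and likewise for $e^{sL}L^2\psi$. The Lipschitz bounds of Step 1 then give $|\mathsf k(s)|+|\mathsf k'(s)|\leq Ce^{-s/5}$. By \eqref{ptw} the same bound holds for $\mathsf k_0$.

\emph{Step 3: conclusion.} Integration by parts gives
\[
(1+z)G(z)=\mathsf k(0)+\int_0^\infty e^{-zs}\big(\mathsf k(s)+\mathsf k'(s)\big)\,ds,
\]
and the same identity holds for $G_0$. The first assertion follows from \eqref{ptw} by dominated convergence. The second follows from the Riemann--Lebesgue lemma.
\end{proof}

\subsection{Approximation by particles}

\begin{proof}[Proof of Lemma \ref{lem:track}]
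For a piecewise continuous path $(\omega_t)_{t\leq S}$ of probability measures and a smooth function $\phi$, define
\[
R_\phi(t)=\int\phi\,d(\omega_t-\omega_0)-\int_0^t\!\!\int L_{v_{\alpha(s),\EE}(\omega_s)}\phi\,d\omega_s\,ds .
\]
Let $(\phi_i)$ be a sequence of smooth functions which is dense in $C^2$. We claim that there is $n$ with the following property. Every path with $W_1(\omega_0,\mathcal K)\leq1/n$ and $\sup_t|R_{\phi_i}(t)|\leq1/n$ for all $i\leq n$ stays within $\delta$ of a solution starting in $\mathcal K$.

Otherwise take a counterexample $\omega^n$ for each $n$. For fixed $i$ and $n\geq i$, the function $t\mapsto\int\phi_i\,d\omega^n_t$ is within $1/n$ of a function whose Lipschitz constant is bounded independently of $n$. By the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence of $\omega^n$ converges in $W_1$, uniformly in time, to a continuous path. The consensus point is continuous in $W_1$, so this path is a solution starting in $\mathcal K$. This contradiction proves the claim.

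We put $\delta'=1/n$. It remains to show that, for $\omega=\rho^N$ and a fixed $\phi$, the event $\sup_t|R_\phi(t)|>1/n$ has probability at most $Ce^{-cN}$. For \eqref{sde}, the process $R_\phi$ is a continuous martingale with quadratic variation at most $CS/N$. The bound follows from the exponential martingale inequality.

For \eqref{scheme} with small $\Delta t$, the vector $\tilde V^i$ is the sum of a tangent vector at $V^i_t$ and of a multiple of $V^i_t$. The factor lies in $[1/2,1]$ and does not depend on the Brownian increment. The extension $\phi(v/|v|)$ has bounded derivatives on $\{|v|\geq1/2\}$. With $(\mathcal F_t)$ the natural filtration, Taylor's formula gives
\[
\Ex\big[\phi(V^i_{t+\Delta t})-\phi(V^i_t)\,\big|\,\mathcal F_t\big]=\Delta t\,L_{u^N_t}\phi(V^i_t)+O(\Delta t^{3/2}).
\]
Since $\alpha(\cdot)$ is uniformly continuous on $[0,S]$, it follows that $R_\phi$ is the sum of a discrete martingale $M$ and of an error which tends to zero with $\Delta t$, uniformly in $N$ and in the realization. We choose $\Delta t_0$ so that this error is at most $1/(2n)$.

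Given $\mathcal F_t$, the variables $\phi(V^i_{t+\Delta t})$ are uniformly Lipschitz functions of independent Gaussian increments. Gaussian concentration gives
\[
\Ex\big[e^{s(M_{t+\Delta t}-M_t)}\,\big|\,\mathcal F_t\big]\leq e^{Cs^2\Delta t/N}\qquad\text{for all }s\in\RR .
\]
By the maximal inequality, $\mathbb P(\sup_{t\leq S}|M_t|>1/(2n))\leq2e^{-cN}$. A union bound over $\phi_1,\dots,\phi_n$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that the well-preparation in the convergence theory of consensus-based optimization on the sphere cannot simply be removed. In every dimension $d\geq4$, and at arbitrarily weak noise, an even analytic objective can hold an open set of initial densities near its global maximizer, for all large $\alpha$. An increasing weight parameter can lead the uniform distribution into the same trap, and the numerical scheme then stays there for a time exponential in the number of particles. A global convergence theorem at fixed weak noise must therefore restrict the set of minimizers further than Assumption \ref{assu} does, or exclude an open set of initial data, or change the dynamics.

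Three questions remain open. We do not know whether stable traps exist at weak noise for $d=2$ and $d=3$. We do not know whether the uniform datum can fall into one when $\alpha$ is constant. Finally, Remark \ref{rem:static} applies whenever $2\lambda>(d-2)\sigma^2$, while our construction needs $d\sigma^2\leq c_0\lambda$. This leaves room for an intermediate range of noise in which every stationary density is unstable.

\end{document}
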